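\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{{\cal A}}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathrm E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Global $Q$-linear convergence and acceleration of the power-like method for nonnegative tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bai, Li, Wu and Xu proved that their power-like method for an irreducible nonnegative symmetric tensor converges $Q$-linearly after an unspecified number of iterations. We prove $Q$-linear convergence from the first iteration, for every positive initial point and every weakly irreducible nonnegative tensor, symmetric or not. The factor is an explicit number $\sigma<1$, which in the symmetric case is the spectral radius of the iteration linearized at the solution. For a symmetric tensor of dimension $n$, started from the constant vector, the relative eigenvalue error after $k$ steps is at most $(n-1)\sigma^k$. No smaller continuous function of $\sigma$ is a valid factor for all orders. We then accelerate the method. For symmetric tensors, the new first-order method reaches relative accuracy $\varepsilon$ with $\min\{(1-\sigma)^{-1/2},\varepsilon^{-1/2}\}$ tensor-vector products, up to logarithmic factors, without knowing $\sigma$. Both exponents are optimal in a class of methods that contains the usual power-type iterations.
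\end{abstract}

{\bf Keywords.} Nonnegative tensor, Spectral radius, Global $Q$-linear convergence, Acceleration.

{\bf Mathematics Subject Classification (2020).} 15A18, 15A69, 65F15, 90C25

\section{Introduction}

Fix integers $m,n\ge2$ and put $[n]=\{1,\ldots,n\}$. We write $\R^{[m,n]}$ for the space of real tensors $\A=(a_{i_1\ldots i_m})$ with indices in $[n]$, and call $\A$ symmetric when permuting the indices does not change its entries. For $x\in\R^n$, we use the products
\[
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad
(\A x^{m-2})_{ij}=\sum_{i_3,\ldots,i_m}a_{iji_3\ldots i_m}x_{i_3}\cdots x_{i_m},
\]
and $\A x^m=x^T\A x^{m-1}$. One evaluation of $\A x^{m-1}$ is called a tensor-vector product. The power $x^{[p]}$, the product $x\circ y$, and quotients, exponentials, logarithms and inequalities of vectors are understood entrywise. The vector of ones is $\one$.

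\begin{definition}{\rm(\cite{Lim05,Qi05})}
A real number $\lambda$ is an $H$-eigenvalue of $\A$, with $H$-eigenvector $x\in\R^n\setminus\{0\}$, if $\A x^{m-1}=\lambda x^{[m-1]}$. The spectral radius $\rho(\A)$ of a nonnegative tensor is the largest modulus of an $H$-eigenvalue.
\end{definition}

\begin{definition}{\rm(\cite{FGH13})}
For a nonnegative tensor $\A$, draw an arc from $i$ to $j$ whenever $a_{ii_2\ldots i_m}>0$ for some indices with $j\in\{i_2,\ldots,i_m\}$. The tensor is weakly irreducible if this directed graph is strongly connected.
\end{definition}

Irreducible tensors in the sense of \cite{CPZ08} are weakly irreducible, and so are the adjacency tensors of connected uniform hypergraphs. The Perron-Frobenius theorem for this class reads as follows.

\begin{theorem}{\rm(\cite{FGH13}; see also \cite{QL17})}\label{PF}
A weakly irreducible nonnegative tensor has exactly one positive $H$-eigenvector $\bar x$ with $\sum_i\bar x_i^m=1$. Its eigenvalue is $\bar\lambda=\rho(\A)>0$.
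\end{theorem}

The pair $(\bar x,\bar\lambda)$ is a basic object in spectral hypergraph theory and other applications \cite{QL17}. The value $\bar\lambda$ can be approximated in polynomial time by convex programming \cite{FG23}, and fast interior point methods exist for the related $p\to q$ norms of nonnegative matrices \cite{PS26}. Our subject is first-order methods, which only need tensor-vector products.

The best known of them is the NQZ method of Ng et al.\ \cite{NQZ09}, with its shifted version by Liu et al.\ \cite{LZI10}. Explicit linear rates were obtained by Zhang and Qi \cite{ZQ12} and by Zhang et al.\ \cite{ZQX12} under positivity assumptions on the entries. Friedland et al.\ \cite{FGH13} bounded the asymptotic rate by the second eigenvalue of a Jacobian. Under weak irreducibility, Hu et al.\ \cite{HHQ11} proved $R$-linear convergence and Zhou et al.\ \cite{ZQW13} proved $Q$-linear convergence of power-type algorithms. Lins \cite{Lins22} obtained $R$-linear convergence for a much wider class of maps. The contraction factor $(m-1)/(p-1)$ of Gautier et al.\ \cite{GTH19} for $\ell^p$-eigenvectors is global, but it equals one for $H$-eigenvectors.

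The closest work is that of Bai, Li, Wu and Xu \cite{BLWX23}, who derived the power-like method
\begin{equation}\label{iter}
x_{k+1}=\Big(\frac{x_k\circ\A x_k^{m-1}}{\A x_k^m}\Big)^{[1/m]},\qquad \lambda_k=\A x_k^m,
\end{equation}
from a DC program. For irreducible symmetric tensors, their Theorem 4.1 shows that the linearized iteration has spectral radius $\sigma<1$, and that $\{x_k\}$ and $\{\lambda_k\}$ satisfy $Q$-linear inequalities for all sufficiently large $k$. A later version of their paper treats weakly irreducible symmetric tensors. To our knowledge, none of the results above bounds the number of iterations for a given accuracy in terms of $n$ and $\sigma$ alone, and no first-order method for this problem is known to have the global square-root complexity of the Lanczos method. For a different problem, matrix scaling, He \cite{He26} recently bounded the global number of Sinkhorn iterations using the spectral gap of the limit.

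In this paper, we obtain the following results.
\begin{itemize}
\item For every weakly irreducible nonnegative tensor, each step of (\ref{iter}) multiplies a $\chi^2$-type error of the eigenvector by at most an explicit number $\sigma<1$. In the symmetric case this is the number $\sigma$ of \cite{BLWX23}, the eigenvalues also converge $Q$-linearly from the first step, and $\lceil(1-\sigma)^{-1}\log(n/\varepsilon)\rceil$ steps from the constant vector give relative accuracy $\varepsilon$ (Theorem \ref{th:Q}).
\item For symmetric tensors, an improved first-order method gives this accuracy with
\[
O\big(\sqrt\kappa\,\log^3(n/\varepsilon)\big),\qquad \kappa=\min\{(1-\sigma)^{-1},\varepsilon^{-1}\},
\]
tensor-vector products. The implied constant is absolute (Theorem \ref{th:acc}).
\item The gap $1-\sigma$ in the first result cannot be enlarged by more than the factor $m/(m-1)$. The square roots in the second result cannot be improved by any entrywise method, a class defined in Section \ref{sharp}.
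\end{itemize}

Section \ref{formu} rewrites the problem in terms of two averaging operators. Section \ref{method} collects the basic estimates for the power-like method, and Section \ref{Qconv} proves its global $Q$-linear convergence. The accelerated method is the topic of Section \ref{improv}. Two test problems in Section \ref{sharp} give the lower bounds, and Section \ref{conc} contains closing remarks.

\section{Reformulation by averaging operators and its properties}\label{formu}

From now on, $\A\in\R^{[m,n]}$ is nonnegative and weakly irreducible. Symmetry is assumed only where stated. For $x>0$, we use the variable $z=x^{[m]}$ and set
\[
T(z)=x\circ\A x^{m-1},\qquad \Phi(z)=\one^TT(z)=\A x^m,\qquad \D=\{z>0\mid\one^Tz=1\}.
\]
Both $T$ and $\Phi$ are positive, order preserving and homogeneous of degree one. The point $\bar z=\bar x^{[m]}\in\D$ satisfies $T(\bar z)=\bar\lambda\bar z$.

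For $\alpha=(i_1,\ldots,i_m)\in[n]^m$, let $x_\alpha=x_{i_1}\cdots x_{i_m}$. For $h\in\R^n$ and a function $g$ on $[n]^m$, define
\[
(Kh)_\alpha=\frac1m\sum_{l=1}^mh_{i_l},\qquad
(Lg)_i=\sum_{\alpha:\,i_1=i}\frac{a_\alpha\bar x_\alpha}{\bar\lambda\bar z_i}\,g_\alpha .
\]
The weights in $L$ sum to one by the eigenvalue equation, so both operators take averages. Substituting $z=\bar z\circ e^h$ in the definition of $T$ gives
\begin{equation}\label{fact}
T(z)=\bar\lambda\,\bar z\circ L(e^{Kh}),\qquad h=\log(z/\bar z).
\end{equation}

By weak irreducibility, the stochastic matrix $LK$ is irreducible. Let $\pi>0$ be its stationary distribution, and let $\nu$ be the distribution on $[n]^m$ given by $\nu_\alpha=\pi_{i_1}a_\alpha\bar x_\alpha/(\bar\lambda\bar z_{i_1})$. Writing $\E$ and $\Var$ for means and variances, we have
\begin{equation}\label{means}
\E_\pi Lg=\E_\nu g,\qquad \E_\nu Kh=\E_\pi h .
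\end{equation}
Jensen's inequality gives $\log L(e^{Kh})\ge LKh$. Hence (\ref{fact}) and (\ref{means}) imply
\begin{equation}\label{jensen}
\E_\pi\log\big(T(z)/z\big)\ge\log\bar\lambda,\qquad\forall z>0 .
\end{equation}
When $\A$ is symmetric, we also have
\begin{equation}\label{symm}
\sum_\alpha a_\alpha x_\alpha(Kh)_\alpha=T(z)^Th,\qquad\forall z>0,\ \forall h\in\R^n .
\end{equation}
The convergence factor in this paper is
\begin{equation}\label{def:sigma}
\sigma=\max\big\{\E_\nu(Kh)^2\ \big|\ \E_\pi h=0,\ \E_\pi h^{[2]}=1\big\}.
\end{equation}

\begin{proposition}\label{pr:sigma}
The number $\sigma$ has the following properties.
\begin{description}
\item[(i)] $0\le\sigma<1$, and $\E_\nu(Kh)^2\le\E_\pi h^{[2]}-(1-\sigma)\Var_\pi h$ for all $h\in\R^n$.
\item[(ii)] If $\A$ is symmetric, then $\pi=\bar z$ and
\[
\sigma=\frac1m+\frac{m-1}{m}\,\frac{\mu_2}{\bar\lambda},
\]
where $\mu_2$ is the second largest eigenvalue of
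$\bar A=\diag(\bar x^{[1-m/2]})\,(\A\bar x^{m-2})\diag(\bar x^{[1-m/2]})$.
\end{description}
\end{proposition}

\begin{proof}
(i) We have $\E_\nu(Kh)^2\le\E_\nu K(h^{[2]})=\E_\pi h^{[2]}$. Equality forces $h_{i_1}=\cdots=h_{i_m}$ whenever $a_\alpha>0$, and then $h$ is constant by weak irreducibility. Thus $\sigma<1$. The inequality follows by applying (\ref{def:sigma}) to $h-(\E_\pi h)\one$ and using (\ref{means}).

(ii) At $z=\bar z$, identity (\ref{symm}) says that $\bar z^TLKh=\bar z^Th$. Hence $\pi=\bar z$, and $\nu_\alpha=a_\alpha\bar x_\alpha/\bar\lambda$ is symmetric. Put $p=\bar x^{[m/2]}\circ h$. Then $\E_\pi h^{[2]}=p^Tp$, $\E_\pi h=p^T\bar x^{[m/2]}$ and
\[
\E_\nu(Kh)^2=\frac1m\,p^Tp+\frac{m-1}{m\bar\lambda}\,p^T\bar Ap .
\]
The nonnegative symmetric matrix $\bar A$ has the positive eigenvector $\bar x^{[m/2]}$, which therefore belongs to its largest eigenvalue $\bar\lambda$. Maximizing over unit vectors orthogonal to it gives the formula.
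\end{proof}

The linearized iteration matrix in \cite[Theorem 4.1]{BLWX23} is
$\frac1mI+\frac{m-1}{m\bar\lambda}\bar A-\bar x^{[m/2]}(\bar x^{[m/2]})^T$. By item (ii), its spectral radius is exactly $\sigma$.

We measure the error of $z=\bar z\circ e^h$ by
\begin{equation}\label{def:Delta}
\Delta(z)=(\E_\pi e^h)(\E_\pi e^{-h})-1=\sum_{i,j}\pi_i\pi_j\big(\cosh(h_i-h_j)-1\big).
\end{equation}
This quantity is invariant under scaling of $z$, is a convex function of $\log z$, and vanishes only on the multiples of $\bar z$. For $z\in\D$, we also put
\[
M(z)=\max_i\frac{\bar z_i}{z_i}\ge1,\qquad V(z)=1-\Big(\sum_i\sqrt{z_i\bar z_i}\Big)^2 .
\]

\begin{proposition}\label{pr:Delta}
Let $z\in\D$ and $\pi_{\min}=\min_i\pi_i$.
\begin{description}
\item[(i)] $|\log(\Phi(z)/\bar\lambda)|\le\|\log(z/\bar z)\|_\infty\le\sqrt{2\Delta(z)/\pi_{\min}}$.
\item[(ii)] If $\A$ is symmetric, then
\begin{gather}
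\Delta(z)=\sum_i\frac{\bar z_i^2}{z_i}-1=\sum_i\frac{(z_i-\bar z_i)^2}{z_i},\label{chi}\\
\frac1{1+\Delta(z)}\le\frac{\Phi(z)}{\bar\lambda}\le1-(1-\sigma)V(z),\label{sandwich}\\
V(z)\le\Delta(z)\le4M(z)V(z).\label{VDelta}
\end{gather}
\end{description}
\end{proposition}

\begin{proof}
(i) The first inequality holds because $\Phi$ is order preserving and homogeneous. Since $z,\bar z\in\D$, we have $\min h\le0\le\max h$. The second inequality now follows from
\[
\Delta(z)\ge\frac12\sum_{i,j}\pi_i\pi_j(h_i-h_j)^2=\Var_\pi h\ge\frac{\pi_{\min}}2(\max h-\min h)^2 .
\]

(ii) Here $\pi=\bar z$, so $\E_\pi e^h=1$, which gives (\ref{chi}). By (\ref{fact}), (\ref{means}) and Jensen's inequality,
\[
\Phi(z)/\bar\lambda=\E_\nu e^{Kh}\ge e^{\E_\pi h}\ge(\E_\pi e^{-h})^{-1}=(1+\Delta(z))^{-1}.
\]
Let $u=e^{h/2}$, so that $\E_\pi u^{[2]}=1$ and $\Var_\pi u=V(z)$. The arithmetic-geometric mean inequality gives $e^{Kh}\le(Ku)^2$, and Proposition \ref{pr:sigma}(i) completes (\ref{sandwich}). Next, $V(z)\le\sum_i\pi_i(u_i-1)^2=\sum_i(\sqrt{z_i}-\sqrt{\bar z_i})^2\le\Delta(z)$. Finally,
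\[
\cosh(h_i-h_j)-1=\frac12(u_i-u_j)^2\Big(\frac1{u_i}+\frac1{u_j}\Big)^2\le2M(z)(u_i-u_j)^2,
\]
and averaging with the weights $\pi_i\pi_j$ completes (\ref{VDelta}).
\end{proof}

\section{Power-like method and its basic estimates}\label{method}

Algorithm \ref{alg1} is the iteration (\ref{iter}) in the variable $z$. We abbreviate $\Delta_k=\Delta(z_k)$ and $M_k=M(z_k)$.

\begin{algorithm}[!htbp]
\caption{(Power-like method of \cite{BLWX23})}\label{alg1}
\begin{algorithmic}[1]
\STATE Choose $z_0\in\D$.
\FOR{$k=0,1,2,\ldots$}
\STATE Set $x_k=z_k^{[1/m]}$, $\lambda_k=\Phi(z_k)$ and $z_{k+1}=T(z_k)/\lambda_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For symmetric tensors, $\{\lambda_k\}$ is known to be nondecreasing \cite{BLWX23}. We need a quantitative form of this fact.

\begin{proposition}\label{pr:basic}
Let $\A$ be symmetric. For every $k\ge0$, the iterates of Algorithm \ref{alg1} satisfy
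\begin{description}
\item[(i)] $\lambda_k\le\lambda_{k+1}\le\bar\lambda$ and $\Delta_k(\lambda_{k+1}-\lambda_k)\ge\big(\sqrt{\bar\lambda}-\sqrt{\lambda_k}\big)^2$;
\item[(ii)] $M_{k+1}\le(\lambda_k/\bar\lambda)M_k$ and $\bar\lambda\le M_0^{1/(k+1)}\lambda_k$.
\end{description}
\end{proposition}

\begin{proof}
(i) The upper bound $\bar\lambda$ comes from (\ref{sandwich}). Write $z=z_k$ and $r=z_{k+1}/z_k$. Since $\sum_iz_i=\sum_iz_ir_i=1$,
\[
H^2:=\sum_iz_i(\sqrt{r_i}-1)^2=-2\sum_iz_i(\sqrt{r_i}-1),\qquad H\ge0 .
\]
The numbers $w_\alpha=a_\alpha(x_k)_\alpha/\lambda_k$ sum to one. By Jensen's inequality, (\ref{symm}) and $\log s\ge2(1-s^{-1/2})$,
\[
\log\frac{\lambda_{k+1}}{\lambda_k}=\log\sum_\alpha w_\alpha e^{(K\log r)_\alpha}\ge\sum_iz_ir_i\log r_i\ge H^2 .
\]
Thus $\lambda_{k+1}-\lambda_k\ge\lambda_kH^2$. On the other hand, (\ref{jensen}) gives $\sqrt{\bar\lambda/\lambda_k}\le\sum_i\bar z_i\sqrt{r_i}$. Therefore,
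\[
0\le\sqrt{\bar\lambda/\lambda_k}-1\le\sum_i\bar z_i(\sqrt{r_i}-1)\le\sum_i(\bar z_i-z_i)(\sqrt{r_i}-1)\le\sqrt{\Delta_k}\,H,
\]
where the last step uses (\ref{chi}) and the Cauchy-Schwarz inequality. The two estimates together prove (i).

(ii) From $z_k\ge\bar z/M_k$ we get $z_{k+1}\ge\bar\lambda\bar z/(\lambda_kM_k)$, which is the first claim. Hence $1\le M_{k+1}\le M_0\prod_{j=0}^k(\lambda_j/\bar\lambda)\le M_0(\lambda_k/\bar\lambda)^{k+1}$.
\end{proof}

For $z_0=\one/n$, item (ii) gives $\log(\bar\lambda/\lambda_k)\le(\log n)/(k+1)$. We do not claim this rate as new. Algorithm \ref{alg1} is a multiplicative gradient method for $\log\Phi$, and such bounds are known for these methods; see Zhao \cite{Zhao22}.

\section{Global $Q$-linear convergence}\label{Qconv}

Definition (\ref{def:sigma}) only controls a quadratic function of $h$. We now show that the same constant controls the hyperbolic cosine in (\ref{def:Delta}). The argument combines the tensorization of maximal correlation \cite{Wit75} with a truncation familiar from interpolation theory \cite{LS71}. We pass to the differences $h_i-h_j$ because their truncations still have mean zero.

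\begin{proposition}\label{pr:cosh}
For every $h\in\R^n$,
\[
(\E_\nu e^{Kh})(\E_\nu e^{-Kh})-1\le\sigma\big[(\E_\pi e^h)(\E_\pi e^{-h})-1\big].
\]
\end{proposition}

\begin{proof}
Consider the symmetric bilinear form $b(f,g)=\E_\nu[(Kf)(Kg)]$. By (\ref{means}), $b(\one,g)=\E_\pi g$. Hence $L^2(\pi)$ has an orthonormal basis $f_1=\one,f_2,\ldots,f_n$ in which $b$ is diagonal, with diagonal entries $s_1=1$ and $s_2,\ldots,s_n\in[0,\sigma]$.

Regard $K$ as an $n^m\times n$ matrix. Let $W=\sum_{a,b}c_{ab}f_af_b^T$ be a skew-symmetric $n\times n$ matrix. Then $c_{11}=\sum_{i,j}\pi_i\pi_jW_{ij}=0$, and so
\begin{equation}\label{skew}
\sum_{\alpha,\gamma}\nu_\alpha\nu_\gamma(KWK^T)_{\alpha\gamma}^2=\sum_{a,b}s_as_bc_{ab}^2\le\sigma\sum_{a,b}c_{ab}^2=\sigma\sum_{i,j}\pi_i\pi_jW_{ij}^2 .
\end{equation}

Let $H_{ij}=h_i-h_j$ and $\widetilde H=KHK^T$, so that $\widetilde H_{\alpha\gamma}=(Kh)_\alpha-(Kh)_\gamma$. Fix $s\ge0$ and take
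\[
W_{ij}=\operatorname{sign}(H_{ij})\,(|H_{ij}|-s)_+,\qquad\mbox{where } a_+=\max\{a,0\}.
\]
This matrix is skew-symmetric, and the entries of $H-W$ lie in $[-s,s]$. Since $K$ takes averages, the entries of $K(H-W)K^T$ also lie in $[-s,s]$. Thus $(|\widetilde H_{\alpha\gamma}|-s)_+\le|(KWK^T)_{\alpha\gamma}|$, and (\ref{skew}) yields
\begin{equation}\label{trunc}
\sum_{\alpha,\gamma}\nu_\alpha\nu_\gamma(|\widetilde H_{\alpha\gamma}|-s)_+^2\le\sigma\sum_{i,j}\pi_i\pi_j(|H_{ij}|-s)_+^2,\qquad\forall s\ge0 .
\end{equation}
By Taylor's formula, every real $u$ satisfies
\[
\cosh u-1=\frac{u^2}2+\frac12\int_0^\infty(|u|-s)_+^2\sinh s\,ds .
\]
All the weights in this representation are nonnegative. Hence (\ref{trunc}) gives
\[
\sum_{\alpha,\gamma}\nu_\alpha\nu_\gamma(\cosh\widetilde H_{\alpha\gamma}-1)\le\sigma\sum_{i,j}\pi_i\pi_j(\cosh H_{ij}-1),
\]
which is the assertion.
\end{proof}

We can now prove the first main result.

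\begin{theorem}\label{th:Q}
Let $\A\in\R^{[m,n]}$ be nonnegative and weakly irreducible, and let Algorithm \ref{alg1} start from any $z_0\in\D$. The following statements hold for every $k\ge0$.
\begin{description}
\item[(i)] We have $\Delta(T(z))\le\sigma\Delta(z)$ for all $z>0$. In particular,
\[
\Delta_{k+1}\le\sigma\Delta_k .
\]
\item[(ii)] $|\log(\lambda_k/\bar\lambda)|\le m\|\log(x_k/\bar x)\|_\infty\le\sqrt{2\Delta_0\sigma^k/\pi_{\min}}$.
\item[(iii)] If $\A$ is symmetric, then $M_k$ decreases to $1$ and
\[
0\le\bar\lambda-\lambda_{k+1}\le\Big(1-\frac{1-\sigma}{16M_k}\Big)(\bar\lambda-\lambda_k).
\]
\item[(iv)] If $\A$ is symmetric and $z_0=\one/n$, then
\[
0\le\frac{\bar\lambda}{\lambda_k}-1\le\Delta_k\le(n-1)\sigma^k .
\]
\end{description}
\end{theorem}

\begin{proof}
(i) Let $h=\log(z/\bar z)$ and $w=L(e^{Kh})$. Jensen's inequality gives $w^{[-1]}\le L(e^{-Kh})$. By (\ref{fact}), (\ref{means}) and Proposition \ref{pr:cosh},
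\[
\Delta(T(z))=(\E_\pi w)(\E_\pi w^{[-1]})-1\le(\E_\nu e^{Kh})(\E_\nu e^{-Kh})-1\le\sigma\Delta(z).
\]

(ii) This follows from (i) and Proposition \ref{pr:Delta}(i).

(iii) The claim about $M_k$ follows from (ii) and Proposition \ref{pr:basic}(ii). If $\Delta_k=0$, then $z_k=z_{k+1}=\bar z$ and there is nothing more to prove. Otherwise, (\ref{sandwich}) and (\ref{VDelta}) give
\[
0<\Delta_k\le\frac{4M_k}{1-\sigma}\cdot\frac{\bar\lambda-\lambda_k}{\bar\lambda}.
\]
Together with Proposition \ref{pr:basic}(i), this implies
\[
\lambda_{k+1}-\lambda_k\ge\frac{(\bar\lambda-\lambda_k)^2}{4\bar\lambda\Delta_k}\ge\frac{1-\sigma}{16M_k}(\bar\lambda-\lambda_k).
\]

(iv) By (\ref{chi}), $\Delta_0=n\sum_i\bar z_i^2-1\le n-1$. It remains to apply (i) and (\ref{sandwich}).
\end{proof}

\begin{remark}\label{rem:local}
{\rm For symmetric $\A$, (\ref{chi}) gives $\Delta(x^{[m]})=(m^2+o(1))\sum_i\bar x_i^{m-2}(x_i-\bar x_i)^2$ as $x^{[m]}\to\bar z$ in $\D$. The sum is the squared norm used in \cite{BLWX23}, so Theorem \ref{th:Q} and Proposition \ref{pr:sigma} contain all three statements of their Theorem 4.1. Their proof also yields the factor $\sigma^2+o(1)$ for $\Delta_k$ as $k\to\infty$. Section \ref{sharp} shows that the factor $\sigma^2$ is not valid globally when $m\ge3$.}
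\end{remark}

\section{An acceleration of the power-like method}\label{improv}

In this section, $\A$ is symmetric. Given $z\in\D$, $\lambda=\Phi(z)$ and a steplength $t\ge1$, consider the implicit step, of proximal point type,
\[
\zeta=\big(T(\zeta)/\lambda\big)^{[t/(t+1)]}\circ z^{[1/(t+1)]} .
\]
Since $\Delta$ is convex in $\log z$, Theorem \ref{th:Q}(i) gives $\Delta(\zeta)\le\Delta(z)/(1+t(1-\sigma))$. We shall show that such a step costs only about $\sqrt t$ tensor-vector products. A small lower bound on $\zeta$ will make the cost independent of the smallest entry of $\bar z$.

Fix $\tau>0$ and $\beta=\tau/n$ such that
\begin{equation}\label{standing}
t\tau\le1/12\quad\mbox{and}\quad z\ge\beta\one .
\end{equation}
Put $y_i(\zeta)=\zeta_i(\zeta_i/z_i)^{1/t}$ and consider the sub-problem
\begin{equation}\label{sub}
\min_{\zeta\ge\beta\one}\ F(\zeta)=\frac t{t+1}\sum_iy_i(\zeta)-\frac{\Phi(\zeta)}\lambda .
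\end{equation}
With $x=\zeta^{[1/m]}$, the second derivative of $-\Phi$ at $\zeta$ in the direction $\zeta\circ h$ equals $\sum_\alpha a_\alpha x_\alpha[K(h^{[2]})-(Kh)^2]_\alpha$. Using (\ref{symm}), we obtain
\begin{gather}
\zeta_i\,\partial_iF(\zeta)=y_i(\zeta)-T_i(\zeta)/\lambda,\label{grad}\\
0\preceq-\nabla^2\Phi(\zeta)\preceq\diag\big(T(\zeta)/\zeta^{[2]}\big).\label{hess}
\end{gather}
Thus $F$ is strictly convex. It is coercive because $\Phi(\zeta)\le\bar\lambda\one^T\zeta$. Its unique minimizer $\zeta^*$ and the vector $y^*=y(\zeta^*)$ satisfy the KKT condition
\begin{equation}\label{kkt}
y_i^*\ge T_i(\zeta^*)/\lambda,\quad\mbox{with equality if }\zeta_i^*>\beta .
\end{equation}

Let $d(\xi,\zeta)=\|\log(\xi/\zeta)\|_\infty$, and let $G(z)=\sum_i\bar z_i\log(\bar z_i/z_i)$, which is nonnegative on $\D$. The next proposition describes the effect of an inexact solution of (\ref{sub}).

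\begin{proposition}\label{pr:outer}
Assume (\ref{standing}). Then
\begin{description}
\item[(i)] $\one^T\zeta^*\le2(\bar\lambda/\lambda)^t$.
\end{description}
Moreover, if $d(\tilde\zeta,\zeta^*)\le\tau$, then the point $z^+=(1-\tau)\tilde\zeta/(\one^T\tilde\zeta)+\beta\one\in\D$ satisfies
\begin{description}
\item[(ii)] $\displaystyle\Delta(z^+)\le\frac{\Delta(z)}{1+t(1-\sigma)}+10t\tau\,(1+\Delta(z))$;
\item[(iii)] $G(z^+)+t\log\big(\bar\lambda/\Phi(z^+)\big)\le G(z)+9t\tau$.
\end{description}
\end{proposition}

\begin{proof}
(i) Let $c=\one^T\zeta^*$, $\hat z=\zeta^*/c$, $s=\one^Ty^*$ and $p=\Phi(\zeta^*)/\lambda$. If $\zeta_i^*=\beta$, then $y_i^*\le\beta$ because $z_i\ge\beta$. Hence (\ref{kkt}) gives $p\le s\le p+\tau$. Since $z$ is feasible,
\[
-\frac p{t+1}\le F(\zeta^*)\le F(z)=-\frac1{t+1}.
\]
So $p\ge1$ and $s\le(1+\tau)p$. By the definition of $y$,
\begin{equation}\label{geo}
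\zeta^*=(y^*)^{[t/(t+1)]}\circ z^{[1/(t+1)]} .
\end{equation}
H\"older's inequality now gives $c^{1+1/t}\le s\le(1+\tau)\,c\,\Phi(\hat z)/\lambda$, and therefore
\begin{equation}\label{mass}
\log c\le t\tau+t\log\big(\Phi(\hat z)/\lambda\big).
\end{equation}
As $\Phi(\hat z)\le\bar\lambda$, this proves (i).

(ii) By (\ref{chi}) and the definitions, if $z',z''\in\D$ and $z'\ge z''/C$, then
\begin{equation}\label{mono}
1+\Delta(z')\le C(1+\Delta(z'')),\quad G(z')\le G(z'')+\log C,\quad\Phi(z')\ge\Phi(z'')/C .
\end{equation}
From (\ref{kkt}) and $s\le(1+\tau)p$ we have $y^*/s\ge(1+\tau)^{-1}T(\hat z)/\Phi(\hat z)$. Write $\hat\Delta=\Delta(\hat z)$. By (\ref{mono}) and Theorem \ref{th:Q}(i),
\[
\Delta(y^*)\le\sigma\hat\Delta+\tau(1+\hat\Delta).
\]
Convexity and (\ref{geo}) give $(t+1)\hat\Delta\le t\Delta(y^*)+\Delta(z)$. Consequently,
\begin{equation}\label{hat}
(1+t(1-\sigma))\hat\Delta\le\Delta(z)+t\tau(1+\hat\Delta),
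\end{equation}
and in particular $1+\hat\Delta\le2(1+\Delta(z))$. Since $\tau\le1/12$,
\begin{equation}\label{plus}
z^+\ge(1-\tau)e^{-2\tau}\hat z\ge(1-3\tau)\hat z\ge\hat z/(1+4\tau).
\end{equation}
Thus $\Delta(z^+)\le\hat\Delta+4\tau(1+\hat\Delta)$ by (\ref{mono}), and (ii) follows from (\ref{hat}).

(iii) By (\ref{kkt}), $\log(\zeta^*/z)=t\log(y^*/\zeta^*)\ge t\log\big(T(\zeta^*)/(\lambda\zeta^*)\big)$. Averaging with the weights $\pi=\bar z$ and using (\ref{jensen}), we get
\[
G(z)-G(\hat z)+\log c\ge t\log(\bar\lambda/\lambda).
\]
With (\ref{mass}), this becomes $G(\hat z)+t\log(\bar\lambda/\Phi(\hat z))\le G(z)+t\tau$. By (\ref{mono}) and (\ref{plus}), replacing $\hat z$ by $z^+$ increases the left-hand side by at most $4\tau(1+t)\le8t\tau$.
\end{proof}

It remains to solve (\ref{sub}). The curvature of $F$ varies widely on the feasible set, so we work on the boxes
\[
B(\xi)=\big\{\zeta\ \big|\ \max\{\beta,\xi_i/2\}\le\zeta_i\le2\xi_i,\ \forall i\in[n]\big\},\qquad\xi\ge\beta\one .
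\]
Restriction to such boxes is used in fast algorithms for matrix scaling \cite{ALOW17,CMTV17}. The following comparison argument is in the spirit of the analysis of steepest descent for $L$-convex functions in \cite{KS09}.

\begin{proposition}\label{pr:box}
The minimizer $\xi^+$ of $F$ on $B(\xi)$ satisfies
\[
d(\xi^+,\zeta^*)\le\max\{0,\ d(\xi,\zeta^*)-\log2\}.
\]
\end{proposition}

\begin{proof}
Suppose that $R=\max_j\xi_j^+/\zeta_j^*>1$, with the maximum attained at $i$. By (\ref{kkt}),
\[
y_i(\xi^+)=R^{1+1/t}y_i^*>R\,T_i(\zeta^*)/\lambda\ge T_i(\xi^+)/\lambda .
\]
So $\partial_iF(\xi^+)>0$, and $\xi_i^+$ is the left endpoint of its interval. As $\xi_i^+>\zeta_i^*\ge\beta$, this endpoint is $\xi_i/2$. Hence $\log R\le d(\xi,\zeta^*)-\log2$.

Suppose that $r=\min_j\xi_j^+/\zeta_j^*<1$, with the minimum attained at $i$. Then $\zeta_i^*>\beta$, so equality holds in (\ref{kkt}) and
\[
y_i(\xi^+)=r^{1+1/t}y_i^*<r\,T_i(\zeta^*)/\lambda\le T_i(\xi^+)/\lambda .
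\]
So $\partial_iF(\xi^+)<0$ and $\xi_i^+=2\xi_i$. Hence $-\log r\le d(\xi,\zeta^*)-\log2$.
\end{proof}

On each box we use a standard form of Nesterov's accelerated gradient method \cite[Section 3.3]{Lan20}. Let $f$ be convex, with a $\Lambda$-Lipschitz gradient, on a compact convex subset $C$ of a Euclidean space. Let $v^*$ minimize $f$ on $C$, and let $\Pi_C$ be the projection onto $C$. Starting from $v^0=p^0\in C$, set $a_j=2/(j+1)$ for $j\ge1$ and
\begin{equation}\label{agd}
\begin{aligned}
q^j&=(1-a_j)v^{j-1}+a_jp^{j-1},\\
p^j&=\Pi_C\Big(p^{j-1}-\frac j{2\Lambda}\nabla f(q^j)\Big),\qquad v^j=(1-a_j)v^{j-1}+a_jp^j .
\end{aligned}
\end{equation}
All these points lie in $C$, and
\begin{equation}\label{agdrate}
f(v^N)-f(v^*)\le\frac{2\Lambda\|v^0-v^*\|^2}{N(N+1)} .
\end{equation}

\begin{proposition}\label{pr:inner}
Assume (\ref{standing}), and let a number $D\ge\max\{d(z,\zeta^*),\log(1/\beta)\}$ be given. Then a point $\tilde\zeta$ with $d(\tilde\zeta,\zeta^*)\le\tau$ can be computed with $O(\sqrt t\,D^2)$ tensor-vector products and $O(n)$ further scalar operations per product.
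\end{proposition}

\begin{proof}
We first approximate the minimizer $\xi^+$ on one box $B(\xi)$ with $d(\xi,\zeta^*)\le D$. Put $\omega=y(\xi)$. If $T_i(\xi)>8\lambda\omega_i$, then every $\zeta\in B(\xi)$ satisfies $T_i(\zeta)/\lambda>4\omega_i\ge y_i(\zeta)$. Hence $\xi_i^+=2\xi_i$ by (\ref{grad}), and we fix this coordinate.

Write $\zeta=\xi\circ v$, so that $1/2\le v_i\le2$, and regard $f(v)=F(\xi\circ v)$ as a function of the remaining coordinates. The first term of $f$ has a diagonal Hessian with entries
\[
t^{-1}\omega_iv_i^{1/t-1}\in[\omega_i/(2t),\,2\omega_i].
\]
By (\ref{hess}), the Hessian of the second term lies between $0$ and the diagonal matrix with entries
\[
\frac{T_i(\xi\circ v)}{\lambda v_i^2}\le\frac{8T_i(\xi)}\lambda\le64\,\omega_i .
\]
So in the Euclidean norm $\|v\|_\omega^2=\sum_i\omega_iv_i^2$, the function $f$ is strongly convex with modulus $1/(2t)$ and has a $66$-Lipschitz gradient. This gradient has the entries $\omega_i^{-1}\partial_if$ and costs one tensor-vector product. The projection onto the box is entrywise truncation.

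Apply (\ref{agd}) in this norm with $\Lambda=66$ and $N=\lceil46\sqrt t\,\rceil$. By (\ref{agdrate}) and strong convexity,
\[
\|v^N-v^*\|_\omega^2\le\frac{528\,t}{N^2}\|v^0-v^*\|_\omega^2\le\frac14\|v^0-v^*\|_\omega^2 .
\]
Start with the free coordinates equal to $1$, and perform $\lceil10D\rceil$ such runs, each beginning at the output of the previous one. The initial error is at most $(\sum_i\omega_i)^{1/2}$. Since $d(\xi,z)\le2D$ and $|\log z_i|\le D$, we have $|\log\omega_i|\le5D$. Also $n\le1/\beta\le e^D$. Therefore the final point satisfies
\[
\|v-v^*\|_\infty\le2^{-10D}\Big(\frac{\sum_i\omega_i}{\min_i\omega_i}\Big)^{1/2}\le2^{-10D}e^{11D/2}\le e^{-D}\le\beta\le\frac\tau2 .
\]
The logarithm is $2$-Lipschitz on $[1/2,2]$, so $\xi'=\xi\circ v\in B(\xi)$ has $d(\xi',\xi^+)\le\tau$. By Proposition \ref{pr:box} and $\log2-\tau>1/2$,
\[
d(\xi',\zeta^*)\le\max\{\tau,\ d(\xi,\zeta^*)-1/2\}\le D .
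\]
We can thus repeat the construction with $\xi'$ in place of $\xi$. Starting at $\xi=z$, we reach the required accuracy after $\lceil2D\rceil$ boxes, each of which costs $O(\sqrt t\,D)$ products.
\end{proof}

Since $\sigma$ is unknown, Algorithm \ref{alg2} increases the steplength slowly.

\begin{algorithm}[!htbp]
\caption{(Accelerated power-like method)}\label{alg2}
\begin{algorithmic}[1]
\STATE Given $\varepsilon\in(0,1/2]$, set $\ell=\lceil\log_2(2n/\varepsilon)\rceil$, $z_0=\one/n$ and $\lambda_0=\Phi(z_0)$.
\FOR{$k=0,1,2,\ldots$}
\STATE Set $t_k=2^{k/\ell}$, $\tau_k=16^{-\ell}t_k^{-2}$, $\beta_k=\tau_k/n$ and $D_k=\log(8n^2/\beta_k)$.
\STATE Compute $\tilde\zeta$ by the procedure in the proof of Proposition \ref{pr:inner}, with $(z,t,\tau,D)=(z_k,t_k,\tau_k,D_k)$.
\STATE Set $z_{k+1}=(1-\tau_k)\tilde\zeta/(\one^T\tilde\zeta)+\beta_k\one$, $x_{k+1}=z_{k+1}^{[1/m]}$ and $\lambda_{k+1}=\Phi(z_{k+1})$.
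\ENDFOR
\end{algorithmic}
\end{algorithm}

Here is the second main result.

\begin{theorem}\label{th:acc}
Let $\A$ be symmetric, nonnegative and weakly irreducible. For $\kappa\ge1$, put $k(\kappa)=\lceil\ell\log_2\kappa\rceil+\ell$. Algorithm \ref{alg2} has the following properties.
\begin{description}
\item[(i)] Its first $k(\kappa)$ iterations use $O\big(\sqrt\kappa\log^3(n\kappa/\varepsilon)\big)$ tensor-vector products, with an absolute implied constant.
\item[(ii)] If $\kappa=(1-\sigma)^{-1}$, then $\Delta(z_k)\le\varepsilon$ and $(1-\varepsilon)\bar\lambda\le\lambda_k\le\bar\lambda$ for all $k\ge k(\kappa)$.
\item[(iii)] If $\kappa=\varepsilon^{-1}$, then $(1-\varepsilon)\bar\lambda\le\max_{k\le k(\kappa)}\lambda_k\le\bar\lambda$, whatever the value of $\sigma$.
\end{description}
\end{theorem}

\begin{proof}
Since $\ell\ge3$ and $2^{-\ell}\le\varepsilon/(2n)$,
\begin{equation}\label{sum}
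\sum_{k\ge0}t_k\tau_k=\frac{16^{-\ell}}{1-2^{-1/\ell}}\le2\ell\,16^{-\ell}\le\frac\varepsilon{40n}.
\end{equation}
The numbers $\beta_k$ decrease, so (\ref{standing}) holds at every iteration. We show by induction that
\begin{equation}\label{induct}
1+\Delta(z_k)\le2n\quad\mbox{and}\quad(\bar\lambda/\lambda_k)^{t_k}\le4n^2 .
\end{equation}
For $k=0$, this follows from $\bar\lambda/\lambda_0\le1+\Delta(z_0)\le n$.

Suppose that (\ref{induct}) holds for all indices $j\le k$. At iteration $j$, Proposition \ref{pr:outer}(i) shows that the entries of $z_j$ and $\zeta^*$ lie in $[\beta_j,8n^2]$. Hence $D_j$ is admissible in Proposition \ref{pr:inner}, and Proposition \ref{pr:outer}(ii) gives
\begin{equation}\label{rec}
\Delta(z_{j+1})\le\frac{\Delta(z_j)}{1+t_j(1-\sigma)}+20n\,t_j\tau_j .
\end{equation}
By (\ref{sum}), $1+\Delta(z_{k+1})\le n+\varepsilon/2\le2n$. Summing Proposition \ref{pr:outer}(iii) and using $G(z_0)\le\log n$, we also obtain
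\begin{equation}\label{regret}
\sum_{j=0}^kt_j\log(\bar\lambda/\lambda_{j+1})\le\log n+9\sum_{j\ge0}t_j\tau_j\le\log(2n).
\end{equation}
Each term on the left is nonnegative by (\ref{sandwich}), and $t_{k+1}\le2t_k$. This proves (\ref{induct}) for $k+1$. Thus (\ref{rec}) and (\ref{regret}) hold for all indices.

(i) For $k<k(\kappa)$ we have $t_k\le2\kappa$ and $D_k=O(\log(n\kappa/\varepsilon))$. Moreover,
\[
\sum_{k<k(\kappa)}\sqrt{t_k}\le\frac{\sqrt{2\kappa}}{1-2^{-1/(2\ell)}}\le4\ell\sqrt{2\kappa}.
\]
The claim follows from Proposition \ref{pr:inner}.

(ii) The last $\ell$ of the first $k(\kappa)$ iterations have $t_j\ge\kappa$, so that the denominator in (\ref{rec}) is at least $2$. For $k\ge k(\kappa)$, it follows that $\Delta(z_k)\le2^{-\ell}n+\varepsilon/2\le\varepsilon$. Now apply (\ref{sandwich}).

(iii) Again, $\ell$ indices $j<k(\kappa)$ have $t_j\ge\kappa$. By (\ref{regret}), one of them satisfies $\log(\bar\lambda/\lambda_{j+1})\le\varepsilon\log(2n)/\ell\le\varepsilon$.
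\end{proof}

\section{Worst-case results}\label{sharp}

We now examine the sharpness of the two theorems on problems that can be analyzed exactly.

\medskip
\noindent{\bf Problem 1.} Fix $\sigma_0\in(1/m,1)$ and put $\theta=\sigma_0-\frac{1-\sigma_0}{m-1}\in(0,1)$. For $\eta>0$, let $\A_\eta\in\R^{[m,2]}$ be the positive symmetric tensor with
\[
\A_\eta x^m=x_1^m+\theta x_2^m+\eta(x_1+x_2)^m .
\]

\begin{proposition}\label{pr:ex1}
Apply Algorithm \ref{alg1} to $\A_\eta$ with $z_0=\one/2$. As $\eta\to0$, we have $\sigma\to\sigma_0$ and, for every fixed $k$,
\[
\Delta_k\to\theta^k,\qquad\bar\lambda-\lambda_k\to\frac{(1-\theta)\theta^k}{1+\theta^k}.
\]
\end{proposition}

\begin{proof}
With $s=\bar x_1+\bar x_2$, the eigenvalue equation reads
\[
(\bar\lambda-1)\bar x_1^{m-1}=(\bar\lambda-\theta)\bar x_2^{m-1}=\eta s^{m-1}.
\]
Thus $1<\bar\lambda=\A_\eta\bar x^m\le1+2^m\eta$, and $\bar x\to(1,0)^T$. We have $\bar A=\diag(1,\theta)+\eta s^{m-2}bb^T$ with $b=\bar x^{[1-m/2]}$. Here $\eta s^{m-2}b_1^2\to0$ and $\eta s^{m-2}b_2^2=(\bar\lambda-\theta)\bar x_2/s\to0$. So $\mu_2\to\theta$, and $\sigma\to\sigma_0$ by Proposition \ref{pr:sigma}(ii).

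For fixed $k$, the iterate $z_k$ is continuous in $\eta\ge0$, and it equals $(1,\theta^k)^T/(1+\theta^k)$ at $\eta=0$. The two limits follow from (\ref{chi}) and the definition of $\lambda_k$.
\end{proof}

Suppose that $\Delta_k\le C\,q(\sigma)^k$, or $\bar\lambda/\lambda_k-1\le C\,q(\sigma)^k$, holds for all positive symmetric tensors of order $m$ when $z_0=\one/n$. Here $q$ is continuous and $C$ may depend on $m$ and $n$. Letting $\eta\to0$ and then $k\to\infty$ in Proposition \ref{pr:ex1}, we find
\[
q(\sigma)\ge\sigma-\frac{1-\sigma}{m-1},\qquad\forall\sigma\in(1/m,1).
\]
So the gap $1-\sigma$ in Theorem \ref{th:Q} is optimal up to the factor $m/(m-1)$, and $q(\sigma)=\sigma$ is the best choice that is valid for all orders. The lower bound exceeds $\sigma^2$ when $1/(m-1)<\sigma<1$, which proves the last statement of Remark \ref{rem:local}.

\medskip
For the second problem, we call a method \emph{entrywise} if it has the following form. It stores a list of vectors, initially only $\one$, and returns one of them as its estimate $z\in\D$. It can append $\A x^{m-1}$ for a stored vector $x$. It can also append a vector whose $i$-th entry is a function of the $i$-th entries of the stored vectors. This function is the same for all $i$, but it may be chosen using all the stored data. Algorithm \ref{alg2} is entrywise. When started from a constant vector, so are Algorithm \ref{alg1}, the methods of \cite{NQZ09,LZI10}, and the line search and BB variants of \cite{BLWX23}.

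\medskip
\noindent{\bf Problem 2.} Let $n\ge4$ and $g=e^{1/(mn)}$. Let $\A$ be the weakly irreducible symmetric tensor with
\[
\A x^m=m\sum_{i=1}^{n-1}x_i^{m-1}x_{i+1}+g^{1-m}x_1^m+(m-1)g\,x_n^m .
\]

\begin{proposition}\label{pr:ex2}
The following statements hold for Problem 2.
\begin{description}
\item[(i)] $1/(6mn^2)\le1-\sigma\le35/(mn^2)$.
\item[(ii)] If an entrywise method uses at most $n/4$ tensor-vector products, then its output satisfies $\Delta(z)>1/1400$ and $1-\Phi(z)/\bar\lambda>1/(8400\,mn^2)$.
\end{description}
\end{proposition}

\begin{proof}
(i) For $1<i<n$,
\begin{equation}\label{interior}
(\A x^{m-1})_i=(m-1)x_i^{m-2}x_{i+1}+x_{i-1}^{m-1}.
\end{equation}
The two diagonal entries are chosen so that $x_i=g^i$ satisfies the eigenvalue equation at $i=1$ and $i=n$ as well, with $\bar\lambda=(m-1)g+g^{1-m}$. Hence $\bar z_i$ is proportional to $e^{i/n}$, and $\bar z_i\ge1/(en)$. For every $h$,
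\[
\E_\pi h^{[2]}-\E_\nu(Kh)^2=\frac{(m-1)g}{m\bar\lambda}\sum_{i=1}^{n-1}\bar z_i(h_{i+1}-h_i)^2,
\]
and the coefficient lies in $[1/(2m),1/m]$. The number $1-\sigma$ is the minimum of this expression subject to $\Var_\pi h=1$. The lower bound follows from
\[
\Var_\pi h\le(\max h-\min h)^2\le n\sum_{i<n}(h_{i+1}-h_i)^2\le en^2\sum_{i<n}\bar z_i(h_{i+1}-h_i)^2 .
\]
For the upper bound, take $h_i=i$, which has $\Var_\pi h\ge(n^2-1)/(12e)\ge n^2/35$.

(ii) By (\ref{interior}) and induction, after $N$ products every stored vector is constant on $J=\{N+1,\ldots,n-N\}$. Here $|J|\ge n/2\ge2$. The number $V(z)$ is the squared distance from $\bar z^{[1/2]}$ to the line spanned by $z^{[1/2]}$. Consecutive entries of $\bar z^{[1/2]}$ increase by at least $(4en^3)^{-1/2}$. Therefore,
\[
V(z)\ge\min_{c\in\R}\sum_{i\in J}(\sqrt{\bar z_i}-c)^2\ge\frac{|J|(|J|^2-1)}{12}\cdot\frac1{4en^3}\ge\frac1{512e}>\frac1{1400}.
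\]
The claims follow from (\ref{VDelta}), (\ref{sandwich}) and (i).
\end{proof}

For each fixed order, an entrywise method therefore needs, in the worst case, $\Omega((1-\sigma)^{-1/2})$ products to make $\Delta$ a small constant, and $\Omega(\varepsilon^{-1/2})$ products to find $z\in\D$ with $\Phi(z)\ge(1-\varepsilon)\bar\lambda$. Theorem \ref{th:acc} matches both bounds up to logarithmic factors. We claim no lower bound for methods outside this class.

\section{Conclusions}\label{conc}

We have shown that the power-like method contracts at every step, with an explicit factor, for all weakly irreducible nonnegative tensors. In the symmetric case, the number of iterations needed for a given accuracy is bounded in terms of the dimension and the spectral gap at the solution, however small the entries of the tensor or of its eigenvector may be. An implicit version of the step reduces the dependence on both the gap and the accuracy to a square root.

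Our counts refer to exact arithmetic. The bound for Algorithm \ref{alg2} is smaller than that for Algorithm \ref{alg1} only when $\kappa$ exceeds a polylogarithmic threshold, and we have not tested Algorithm \ref{alg2} numerically. It remains open whether the factor $\log^3$ can be reduced to a single logarithm, and what the best global factor of Algorithm \ref{alg1} is for a fixed order.

\end{document}
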